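\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Li--Wang Bounds for Quantum Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li and Wang that a
quantum computer finds an $\epsilon$-stationary control for a $d$-sparse
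Schr\"odinger equation on $[0,T]$ with $\tO(dLT^2/\epsilon^3)$ queries, where
$L$ is a Lipschitz constant of the gradient. The original argument imports
theorems on quantum gradient estimation, oracle conversion, simulation with
$L^1$-norm scaling, and perturbed stochastic gradient descent. We use none of
them. Beyond the block-encoding of the input matrices, the proof imports one
quantum algorithm, the simulation of a bounded Hamiltonian. The same argument
covers every time grid and gives the stated gate counts for both $\mathrm C^2$
and smooth controls.
\end{abstract}

\section{Introduction}

Many tasks in chemistry and quantum engineering amount to shaping an external
field so that a quantum system ends in a useful state. In quantum optimal
control (QOC), the field is a real function $u(t)$ that drives an $n$-qubit
system through the equation
\begin{equation}\label{eq:tdse}
 i\partial_t\ket{\psi_u(t)}=\big(H_0-u(t)\mu\big)\ket{\psi_u(t)},
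 \qquad \ket{\psi_u(0)}=\ket{\psi_0}.
\end{equation}
The field is judged by the final value of an observable $O$, less a charge for
its energy:
\begin{equation}\label{eq:objective}
 \bra{\psi_u(T)}O\ket{\psi_u(T)}-\alpha\int_0^T u(t)^2\dd t .
\end{equation}
The Hermitian matrices $H_0$, $\mu$ and $O$ have at most $d$ nonzero entries
per row. They are given by the usual oracles $\mathcal P_{H_0}$,
$\mathcal P_\mu$ and $\mathcal P_O$ for the positions and values of these
entries. A unitary $U_{\psi_0}$ prepares $\ket{\psi_0}$ free of charge. Inverse
and controlled calls are allowed.

Li and Wang~\cite{LW23} describe the control by the vector $\bm u$ of its
values at the times $t_j=j\delta$, where $\delta=T/N$ and $0\le j\le N$. This
turns \eqref{eq:objective} into a function $J(\bm u)$, written out in
Section~\ref{sec:disc}. Since $J$ need not be concave, the aim is a stationary
point.

\begin{problem}\label{prob}
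Let $\norm{H_0},\norm{\mu},\norm{O}\le1$, $T\ge1$, $0<\epsilon\le1$ and
$\alpha\ge2/T$. Given the oracles above and a Lipschitz constant $L$ of
$\nabla J$, output a vector $\bm u$ with $\norm{\nabla J(\bm u)}<\epsilon$.
\end{problem}

A solution also solves Problem~1.1 of~\cite{LW23}, which accepts any vector
within $\epsilon$ of such a point in each coordinate. That problem offers
second-order stationarity as an alternative goal. The theorems of~\cite{LW23}
concern the first-order condition, and so do ours.

The main challenge is to estimate all $N+1$ partial derivatives, to Euclidean
error $\epsilon$, from $\tO(T/\epsilon)$ solutions of \eqref{eq:tdse} that each
cost $\tO(dT)$ queries. Estimating them one at a time loses a factor $\sqrt N$.

\medskip\noindent\textbf{Main Contributions.}
We give a direct proof of the main theorem of Li and
Wang~\cite[Theorem~1.2]{LW23}, for an arbitrary grid and an arbitrary valid $L$.

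\begin{theorem}[Summarizing Theorems~\ref{thm:main} and~\ref{thm:smooth}]
\label{thm:intro}
For every $N\ge1$, Problem~\ref{prob} can be solved with probability at least
$2/3$ by a quantum algorithm that uses
\[
 \tO\!\left(\frac{dLT^2}{\epsilon^3}\right)\text{ queries}
 \qquad\text{and}\qquad
 \tO\!\left(\frac{dnLT^2}{\epsilon^3}+\frac{LN}{\epsilon^2}\right)
 \text{ further one- and two-qubit gates.}
\]
On the grid $N=\CO(T^{3/2}/\epsilon^{1/2})$ used in~\cite{LW23} for
$\mathrm C^2$ controls, the last term is $LT^{3/2}/\epsilon^{5/2}$. On the grid
$N=\tO(T)$ used there for smooth controls, it is $LT/\epsilon^2$. The value
$L=4T\delta\norm{\mu}^2+2\alpha\delta$ is always valid.
\end{theorem}

The proof rests on two observations. First, the Dyson series gives the Taylor
coefficients of the objective explicitly, and a count of pairings shows that
along a random direction the $k$th one has size at most $(\delta\sqrt{N+1})^k$.
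The error analysis of the gradient estimate is then one geometric series.
Second, a single simulation theorem for bounded Hamiltonians does three jobs:
it moves into the frame of the control, it evolves the system in that frame,
and it turns the objective into a phase. Table~\ref{tab} lists what is
replaced. The proof also repairs two steps of the original argument, which we
describe in Remark~\ref{rem:gaps}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Imported in~\cite{LW23} & Used here\\
\hline
Evolution & $L^1$-norm simulation~\cite{BCSWW20} & bounded simulation\\
Phase & oracle conversion~\cite[Theorem~14]{GAW19} & bounded simulation\\
Gradient & gradient estimation~\cite[Theorem~23]{GAW19}
 & geometric series, Fourier transform\\
Iteration & perturbed stochastic descent~\cite{JNGKJ21}
 & one deterministic inequality\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs.}
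\label{tab}
\end{table}

\noindent\textbf{Related work.}
The plan of running gradient ascent on a quantum estimate of the gradient is
due to Li and Wang, as is the use of the penalty term to bound the iterates. We
know of no other proof of their theorem. He et al.~\cite{HLLLWW24} extend the
method to open systems with an accelerated optimizer, and they rely on the same
gradient estimation and oracle conversion theorems.

The devices in our proof are known. Reading a gradient from a linear phase is
Jordan's algorithm~\cite{Jor05}. Gily\'en, Arunachalam and Wiebe~\cite{GAW19}
combined it with central differences and moment bounds along random directions.
Section~\ref{sec:taylor} is a condensed form, for this objective, of the idea
behind their Theorem~25, which Huggins et al.~\cite{HWMOWB22} applied to
correlation functions at many times. Simulation in the interaction picture is
due to Low and Wiebe~\cite{LoW18}. Producing Jordan's phase by simulating a
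block-encoded diagonal matrix appears in~\cite{SMWZ22,ACGN23}. Our contribution
is to arrange these into a short and complete argument.

\medskip\noindent\textbf{Notation.}
Bold letters are real vectors, and $\norm{\cdot}$ is the Euclidean or operator
norm. The symbol $\tO$ hides polylogarithmic factors in the parameters,
including inverse errors and inverse failure probabilities. Numbers are stored
with polylogarithmically many bits. As in~\cite{LW23}, the description of the
control is kept in a quantum random access memory (QRAM), whose addressing
circuit is not charged anew for each read. Remark~\ref{rem:qram} shows that the
gate counts also hold without this convention.

\section{Preliminaries}

We state the two quantum subroutines that we import, define the discrete
objective, and analyze gradient ascent with inexact gradients.

\subsection{Tools from quantum computation}

A unitary $U$ is a \emph{block-encoding} of $A$ if
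$(\bra0\otimes I)U(\ket0\otimes I)=A$. A circuit \emph{implements} a unitary
$V$ to error $\theta$ if it maps every unit vector $\ket0\ket\phi$ to within
$\theta$ of $\ket0V\ket\phi$, global phase included.

\begin{lemma}[{\cite[Lemma~48 and Theorem~30]{GSLW19}}]\label{lem:block}
Let $A$ be a $d$-sparse Hermitian matrix on $n$ qubits with $\norm A\le1$. A
matrix within $\theta$ of $A/2$ can be block-encoded with $\tO(d)$ queries to
$\mathcal P_A$, $\tO(dn)$ gates and $\tO(n)$ ancillas.
\end{lemma}

\begin{lemma}[{\cite[Corollary~4]{LoW18}}]\label{lem:sim}
Let $A(t)$, $0\le t\le\tau$, be Hermitian and continuously differentiable, with
$\norm{A(t)}\le1$ and $\norm{A'(t)}\le B$. Suppose that $A(t)$ has a
block-encoding, controlled on $t$, with $a\ge1$ ancillas. Then the propagator
of $A(t)$ can be implemented to error $\theta$ with $\tO(1+\tau)$ calls to the
block-encoding and its inverse, $\tO(a(1+\tau))$ further gates and $\tO(a)$
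ancillas. The further gates depend only on $a,\tau,B,\theta$, and the cost is
polylogarithmic in $B$ and $1/\theta$.
\end{lemma}

A block-encoding with error $\theta$ is within $\CO(\sqrt\theta)$ of an exact
one, and errors add along a circuit. Inverse-polynomial accuracy in each call
therefore suffices, and it costs only logarithmic factors. We nest these lemmas
to a constant depth and leave the inner accuracies implicit.

\subsection{The discrete objective function}\label{sec:disc}

Let $b_0,\dots,b_N$ be the hat functions of the grid, and write
$u_I=\sum_ju_jb_j$ for the piecewise linear interpolant of $\bm u$. We have
$b_j\ge0$, $\sum_jb_j=1$ and $\int_0^T|b_j|\le\delta$. Put
\[
 M=N+1,\qquad \sigma=\delta\sqrt M,\qquad\text{so that}\quad
 \sigma\sqrt M=\delta M\le2T .
\]
The discrete objective is
\[
 J(\bm u)=J_1(\bm u)-\alpha Q(\bm u),\qquad
 J_1(\bm u)=\bra{\psi_{u_I}(T)}O\ket{\psi_{u_I}(T)},
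\]
where $\ket{\psi_{u_I}}$ is the exact solution of \eqref{eq:tdse}. The penalty
$Q$ may be the trapezoid sum $\sum_ju_j^2\int_0^Tb_j$ or the exact integral
$\int_0^Tu_I^2$. In both cases $\nabla Q$ takes $\CO(N)$ arithmetic operations,
and convexity of the square gives
\begin{equation}\label{eq:Q}
 \int_0^Tu_I^2\le Q(\bm u)\le\delta\norm{\bm u}^2 .
\end{equation}
Since $|J_1|\le1$, we have $J\le1$ and $J(\bm0)\ge-1$.

\subsection{Optimization method}

\begin{lemma}\label{lem:ascent}
Start at $\bm u=\bm0$ and repeat the following. Take any $\bm G$ with
$\norm{\bm G-\nabla J(\bm u)}\le\epsilon/4$. Stop if
$\norm{\bm G}<3\epsilon/4$, and otherwise replace $\bm u$ by $\bm u+\bm G/L$.
This process stops after at most $22L/\epsilon^2$ updates, at a point with
$\norm{\nabla J(\bm u)}<\epsilon$. Every iterate satisfies
$\int_0^Tu_I^2\le T$. Moreover, if $L<\epsilon^2/4$, then
$\norm{\nabla J(\bm0)}<\epsilon$.
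\end{lemma}

\begin{proof}
This is the textbook argument~\cite{Nes18}. In an update, the error in $\bm G$
is at most $\norm{\bm G}/3$, so
\[
 J(\bm u+\bm G/L)-J(\bm u)\ge
 \frac{\nabla J(\bm u)\cdot\bm G}{L}-\frac{\norm{\bm G}^2}{2L}
 \ge\frac{\norm{\bm G}^2}{6L}\ge\frac{3\epsilon^2}{32L}.
\]
The total gain is at most $2$, which bounds the number of updates. On stopping,
$\norm{\nabla J}<3\epsilon/4+\epsilon/4$. Every iterate has $J\ge-1$, so
$\int u_I^2\le Q(\bm u)\le2/\alpha\le T$. Finally, the first inequality with
$\bm u=\bm0$ and $\bm G=\nabla J(\bm0)$ gives $\norm{\nabla J(\bm0)}^2\le4L$.
\end{proof}

\section{Quantum algorithm and complexity analysis}

It remains to estimate $\nabla J_1$ at a point with $\int u_I^2\le T$. We will
evaluate $J_1$ at random displacements of this point, so we first need a
simulation that stays cheap for large but oscillating controls.

\subsection{Preparing the final state}

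Divide $[0,T]$ into $R=\lceil T\rceil$ equal intervals $I_r=[s_{r-1},s_r]$. For
a control $v$ and $t\in I_r$, put $V_r(t)=\int_{s_{r-1}}^tv$.

\begin{lemma}\label{lem:state}
Let $v$ be polynomially bounded and continuous on each $I_r$. Suppose that
$V_r(t)$ can be computed from a read-only table with $\tO(1)$ reads and gates.
Given $\Lambda_1,\dots,\Lambda_R\ge1$ with sum $\Lambda$, there is a circuit
that prepares $\ket{\psi_v(T)}$ to error $\theta$ whenever $|V_r|\le\Lambda_r$
on $I_r$ for all $r$. It uses $\tO(d\Lambda)$ queries, $\tO(dn\Lambda)$ gates,
$\tO(n)$ work qubits, and $\tO(1)$ evaluations of each $V_r$.
\end{lemma}

\begin{proof}
Suppose a register holds a number $s$ with $|s|\le\Lambda_r$. A controlled
one-qubit rotation multiplies the block-encoding of $\mu/2$ by
$\mp s/\Lambda_r$. Lemma~\ref{lem:sim} with $\tau=2\Lambda_r$ then implements
$e^{\pm is\mu}$ with $\tO(d\Lambda_r)$ queries. Values of $s$ outside the range
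are clipped.

On $I_r$, substitute $\ket{\psi_v(t)}=e^{iV_r(t)\mu}\ket{\phi(t)}$. Equation
\eqref{eq:tdse} becomes
\[
 i\partial_t\ket\phi=e^{-iV_r(t)\mu}H_0\,e^{iV_r(t)\mu}\ket\phi .
\]
This Hamiltonian has norm at most $1$, and its derivative has norm at most
$2|v|$. We block-encode half of it by conjugating the block-encoding of $H_0/2$
with the circuits just built. As $|I_r|\le1$, Lemma~\ref{lem:sim} carries
$\ket\phi$ across $I_r$ with $\tO(1)$ calls. We then apply $e^{iV_r(s_r)\mu}$
and pass to the next interval. Summing over $r$ gives the costs.
\end{proof}

\subsection{Derivatives of the objective function along a random direction}
\label{sec:taylor}

Fix $\bm u$ and put $\bm g=\nabla J_1(\bm u)$. Expectations in this subsection
are over a vector $\bm x\in[-\frac12,\frac12]^M$ whose entries are independent
and symmetric about $0$.

\begin{lemma}\label{lem:taylor}
For all real $s$ we have $J_1(\bm u+s\bm x)=\sum_{k\ge0}c_k(\bm x)s^k$, with
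$c_1(\bm x)=\bm g\cdot\bm x$ and $\E\,c_k(\bm x)^2\le\sigma^{2k}$. Also
$|g_j|\le2\delta$ for all $j$.
\end{lemma}

\begin{proof}
Let $U(t)$ be the propagator for the control $u_I$, and write
$A(t)=U(t)^\dagger AU(t)$ for $A=\mu,O$. In the interaction picture, the
density matrix for the control $u_I+sx_I$ obeys
$\rho'=isx_I(t)[\mu(t),\rho]$, and $J_1(\bm u+s\bm x)=\tr(O(T)\rho(T))$. The
Dyson series of this equation gives
\begin{equation}\label{eq:dyson}
 c_k(\bm x)=\frac1{k!}\int_{[0,T]^k}\kappa_k(\tau_1,\dots,\tau_k)\,
 x_I(\tau_1)\cdots x_I(\tau_k)\dd\tau_1\cdots\dd\tau_k ,
\end{equation}
where $\kappa_k$ is the symmetric function that equals
$i^k\tr\big(O(T)[\mu(\tau_k),\dots[\mu(\tau_1),\rho(0)]\dots]\big)$ for
$\tau_1\le\dots\le\tau_k$. Each commutator multiplies the trace norm by at most
$2\norm\mu$, so $|\kappa_k|\le(2\norm\mu)^k$.

Thus $c_k(\bm x)$ is a sum of $M^k$ monomials $x_{j_1}\cdots x_{j_k}$, with
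coefficients of size at most $(2\delta)^k/k!$. The case $k=1$ bounds $g_j$. A
product of $2k$ entries of $\bm x$ has mean zero unless its indices can be
grouped into equal pairs. There are at most $(2k-1)!!\,M^k$ such index
sequences, and each has mean at most $4^{-k}$. Hence
\[
 \E\,c_k(\bm x)^2\le\frac{(2k-1)!!}{(k!)^2}\,(\delta^2M)^k\le\sigma^{2k},
\]
because $2j-1\le j^2$ for every $j$.
\end{proof}

The case $k=2$ of \eqref{eq:dyson} also bounds the Hessian. By Cauchy--Schwarz
and \eqref{eq:Q},
$|2c_2(\bm x)|\le4\norm\mu^2(\int|x_I|)^2\le4\norm\mu^2T\delta\norm{\bm x}^2$.
So $\nabla J$ has the Lipschitz constant
\begin{equation}\label{eq:L}
 4T\delta\norm\mu^2+2\alpha\delta .
\end{equation}

A central difference now isolates the linear term.

\begin{lemma}\label{lem:linear}
For an integer $m\ge1$, put $h=1/(2m\sigma)$ and
\[
 D(\bm x)=\sum_{0<|\ell|\le m}w_\ell\,\frac{J_1(\bm u+\ell h\bm x)}{\ell h},
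 \qquad w_\ell=(-1)^{\ell+1}\binom{2m}{m+\ell}\Big/\binom{2m}{m}.
\]
Then $\big(\E\,|D(\bm x)-\bm g\cdot\bm x|^2\big)^{1/2}\le4m\sigma\,4^{-m}$.
\end{lemma}

\begin{proof}
The coefficient of $c_k(\bm x)$ in $D(\bm x)$ is
$\sum_\ell w_\ell(\ell h)^{k-1}$. For $k=0$ it vanishes, as $w_\ell=w_{-\ell}$.
A polynomial $P$ of degree less than $2m$ has vanishing $2m$th difference,
which says that $\sum_{\ell\ne0}w_\ell P(\ell)=P(0)$. So the coefficient is $1$
for $k=1$ and $0$ for $2\le k\le2m$. For larger $k$ its size is at most
$2m(2\sigma)^{1-k}$, since $|w_\ell|\le1$. By Minkowski's inequality and
Lemma~\ref{lem:taylor}, the error is at most
$\sum_{k>2m}2m(2\sigma)^{1-k}\sigma^k=4m\sigma\,4^{-m}$.
\end{proof}

\subsection{Quantum gradient estimation}

\begin{lemma}\label{lem:grad}
Suppose that $\int_0^Tu_I^2\le T$. With probability at least $1-\nu$, the
vector $\bm g=\nabla J_1(\bm u)$ can be estimated to Euclidean error
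$\epsilon/5$ using $\tO(dT^2/\epsilon)$ queries and $\tO(dnT^2/\epsilon+N)$
gates.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/(20\sqrt M)$, so that $\sigma/\eta\le40T/\epsilon$. Choose
$m=\CO(\log(2T/\epsilon))$ with $(2\pi/\eta)\,4m\sigma4^{-m}\le1/50$. Let $q$
be the least power of two above $4\delta/\eta+8$. We use $M$ registers of
dimension $q$, in which the basis state $a\in\{0,\dots,q-1\}$ stands for
$x_j=(a-\frac{q-1}2)/q$. A uniformly random $\bm x$ then meets the assumptions
of Section~\ref{sec:taylor}. Our target is the product state
\[
 \ket\Phi=q^{-M/2}\sum_{\bm x}e^{2\pi i\,\bm g\cdot\bm x/\eta}\ket{\bm x}.
\]

\emph{Most displaced controls are cheap.}
Let $S_i=\sum_{j<i}x_j\int_0^Tb_j$, and call $\bm x$ \emph{good} if
$|S_i|\le19\sigma$ for all $i\le M$. The variance of $S_M$ is at most
$\sigma^2/4$. By Kolmogorov's maximal inequality, the fraction of $\bm x$ that
are not good is at most $38^{-2}$. For $t\in[t_i,t_{i+1}]$ we have
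\begin{equation}\label{eq:prefix}
 \int_0^tx_I=S_i+x_i\int_0^tb_i+x_{i+1}\int_0^tb_{i+1},
\end{equation}
which for good $\bm x$ has size at most $19\sigma+\delta\le20\sigma$. Since
$|\ell h|\le1/(2\sigma)$, the control $v=u_I+\ell hx_I$ then satisfies
\[
 |V_r|\le20+\int_{I_r}|u_I|\le\Lambda_r:=21+\int_{I_r}u_I^2,
 \qquad\text{and}\qquad \sum_r\Lambda_r\le43T .
\]
The other hypotheses of Lemma~\ref{lem:state} hold as well. From
$\delta u_j^2/4\le\int u_I^2\le T$ and $\sigma\ge N^{-1/2}$ we get
$|v|\le3\sqrt N$. By \eqref{eq:prefix}, $V_r(t)$ is computed from $\CO(1)$
entries of a table that holds $\bm x$, $\bm u$ and their partial sums. We thus
have a circuit $W_\ell$, with $\tO(dT)$ queries and $\tO(dnT)$ gates, that
prepares $\ket{\psi_v(T)}$ for every good $\bm x$.

\emph{Preparing $\ket\Phi$.}
Form the uniform superposition over $\bm x$ and compute the table, using
$\tO(N)$ gates. Let $U_O$ be the block-encoding of $O/2$. For good $\bm x$, the
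circuit $W_\ell^\dagger U_OW_\ell$ block-encodes the $1\times1$ matrix
$J_1(\bm u+\ell h\bm x)/2$, with the system counted among the ancillas. Apply
Lemma~\ref{lem:sim} to this constant Hamiltonian, or to its negative, for time
\begin{equation}\label{eq:time}
 \tau_\ell=\frac{4\pi|w_\ell|}{\eta|\ell|h}\le\frac{8\pi m\sigma}{\eta}
 =\tO(T/\epsilon).
\end{equation}
Doing so for all $2m$ values of $\ell$ multiplies each good $\ket{\bm x}$ by
$e^{2\pi iD(\bm x)/\eta}$, to error $1/50$. The cost is $\tO(dT^2/\epsilon)$
queries and $\tO(dnT^2/\epsilon)$ gates. Then erase the table.

The circuit never changes $\bm x$, so the errors for different $\bm x$ are
orthogonal. The distance from the result to $\ket\Phi\ket0$ is therefore their
root mean square. By Lemma~\ref{lem:linear}, it is at most
\[
 \frac2{38}+\frac1{50}
 +\frac{2\pi}\eta\big(\E\,|D(\bm x)-\bm g\cdot\bm x|^2\big)^{1/2}
 \le\frac1{19}+\frac1{25}<\frac1{10}.
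\]

\emph{Reading the gradient.}
Apply the inverse Fourier transform to each register and measure an integer
$y_j\in[-q/2,q/2)$. In $\ket\Phi$, register $j$ is proportional to
$\sum_ae^{2\pi iag_j/(q\eta)}\ket a$. Summing the geometric series shows that
an outcome at distance $\Delta$ from $g_j/\eta$ modulo $q$ has probability at
most $1/(4\Delta^2)$. So $\Delta>4$ has probability at most
$2\sum_{k\ge4}1/(4k^2)\le1/6$. Since $|g_j|/\eta+4<q/2$, the event
$\Delta\le4$ implies $|\eta y_j-g_j|\le4\eta$. In the state actually prepared,
this event has probability at least $5/6-1/10>2/3$.

Repeat the experiment $\CO(\log(M/\nu))$ times and take the median of
$\eta y_j$ for each $j$. By Hoeffding's inequality and a union bound, all $M$
medians are within $4\eta$ of their targets with probability at least $1-\nu$.
The Euclidean error is then at most $4\eta\sqrt M=\epsilon/5$.
\end{proof}

\subsection{Proof of the main theorem}

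Algorithm~\ref{alg} puts the pieces together.

\begin{algorithm}[ht]
\caption{Finding a stationary control}\label{alg}
Set $\bm u=\bm0$ and $k_{\max}=\lfloor22L/\epsilon^2\rfloor+1$\;
\lIf{$L<\epsilon^2/4$}{\Return $\bm u$}
\For{$k=1,\dots,k_{\max}$}{
 Estimate $\nabla J_1(\bm u)$ by Lemma~\ref{lem:grad} with
 $\nu=1/(3k_{\max})$\;
 Subtract $\alpha\nabla Q(\bm u)$, with rounding error at most $\epsilon/20$,
 to obtain $\bm G$\;
 \lIf{$\norm{\bm G}<3\epsilon/4$}{\Return $\bm u$}
 $\bm u\leftarrow\bm u+\bm G/L$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $N\ge1$, Algorithm~\ref{alg} solves Problem~\ref{prob} with
probability at least $2/3$. It makes $\tO(dLT^2/\epsilon^3)$ queries to
$\mathcal P_{H_0}$, $\mathcal P_\mu$ and $\mathcal P_O$, and it uses
$\tO(dnLT^2/\epsilon^3+LN/\epsilon^2)$ further gates. The number \eqref{eq:L}
is a valid choice of $L$.
\end{theorem}

\begin{proof}
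If $L<\epsilon^2/4$, the output $\bm0$ is correct by Lemma~\ref{lem:ascent}.
Otherwise $k_{\max}\le26L/\epsilon^2$. As long as no estimate has failed, each
$\bm G$ has error at most $\epsilon/5+\epsilon/20=\epsilon/4$.
Lemma~\ref{lem:ascent} then gives $\int u_I^2\le T$, so Lemma~\ref{lem:grad}
applies to the next call. Hence all calls succeed with probability at least
$1-k_{\max}\nu=2/3$. In that event the algorithm returns a solution, at no more
than $k_{\max}$ times the cost in Lemma~\ref{lem:grad}. We halt any run that
exceeds this budget, which can happen only after a failed call.
\end{proof}

Taking $N=\CO(T^{3/2}/\epsilon^{1/2})$ gives the $\mathrm C^2$ case of
Theorem~\ref{thm:intro}. The regularity assumption only motivates this choice
of grid. The next two remarks are not used in the proof.

\begin{remark}[Removing the QRAM]\label{rem:qram}
Beals et al.~\cite[Theorem~5]{BBG13} perform $K$ simultaneous coherent reads
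from a table of $N'$ registers of polylogarithmic size with $\tO(K+N')$
ordinary gates. Cut the evolution \eqref{eq:time} into
$K=\lceil\tau_\ell\rceil$ equal pieces, each with its own workspace. The pieces
are copies of one circuit and share only the read-only table, so they can run
in lockstep. For each $r$, a piece makes $\tO(1)$ reads, all among the
$\CO(1+N/R)$ entries that belong to $I_r$. Together the reads cost
$\tO(R(K+N/R))=\tO(T^2/\epsilon+N)$ gates. Thus, at the price of more qubits,
our gate counts hold in the plain circuit model.
\end{remark}

\begin{remark}[Comparison with the original argument]\label{rem:gaps}
Appendix~B of~\cite{LW23} uses a bound $\CO(k!\,\delta^k)$ for $k$th
derivatives along arbitrary unit vectors, although the estimate proved there
concerns partial derivatives. Take $H_0=0$, the Pauli matrices $\mu=Z$ and
$O=X$, and $\ket{\psi_0}=\ket+$. Then $J_1=\cos(2\int u_I)$, whose $k$th
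derivative along $(1,\dots,1)/\sqrt M$ reaches
$(2T/\sqrt M)^k\ge(\delta\sqrt N)^k$. So that bound fails for large $N$, which
is why Lemma~\ref{lem:taylor} averages over directions. In the same example
$\norm{\nabla^2J_1(\bm0)}=4T\delta-2\delta^2$, so the constant $4$ in
\eqref{eq:L}, which is absent in~\cite{LW23}, is necessary.

Also, the $L^1$ bound of~\cite{LW23} covers the iterates but not the displaced
controls at which $J_1$ is evaluated. Our largest displacements have $L^1$ norm
of order $\sqrt N$, and $\sqrt N$ exceeds $T$ on the $\mathrm C^2$ grid once
$\epsilon<1/T$. Lemma~\ref{lem:state} avoids this cost because it depends only
on signed integrals of the control.
\end{remark}

\section{The case of smooth control}

For smooth controls, Li and Wang take $N=\tO(T)$. On a uniform grid of this
size, Theorem~\ref{thm:main} already gives their bounds. They also propose
Gaussian quadrature of order $p=\CO(\log(2T/\epsilon))$ on intervals of
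constant length, and we check that the proof covers this choice.

Place $p$ Gauss--Legendre nodes in each $I_r$, for a total of $M=pR$ nodes with
weights $\omega_j$. Let $b_j$ be the Lagrange polynomial of node $j$ on its own
interval, and zero elsewhere. Define $u_I$ and $J$ as before, with
$Q(\bm u)=\sum_j\omega_ju_j^2$.

\begin{theorem}\label{thm:smooth}
For this discretization, Algorithm~\ref{alg} solves Problem~\ref{prob} with
probability at least $2/3$, using $\tO(dLT^2/\epsilon^3)$ queries and
$\tO(dnLT^2/\epsilon^3+LT/\epsilon^2)$ further gates.
\end{theorem}

\begin{proof}
Gaussian quadrature is exact for $u_I^2$, so $Q(\bm u)=\int u_I^2$. The weights
in each interval are positive and sum to at most $1$. Hence \eqref{eq:Q} and
$\int|b_j|\le\sqrt{\omega_j}\le\delta$ hold with $\delta=1$, and
$\delta M=\tO(T)$. For $t\in I_r$, the integral $\int_0^tx_I$ is a partial sum
$S_i$ plus $\int_{s_{r-1}}^tx_I$. The last term depends on $p$ entries and has
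size at most $(\int_{I_r}x_I^2)^{1/2}\le1/2\le\sigma$. This replaces
\eqref{eq:prefix}. Finally, a polynomial of degree less than $p$ is bounded on
$I_r$ by $p$ times its root mean square, so all controls that occur are
polynomially bounded. No other property of the basis was used, and the proof of
Theorem~\ref{thm:main} applies with $M=\tO(T)$ variables.
\end{proof}

\end{document}
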